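\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\Hq}{H_{\lambda ,q}}
\newcommand{\Lq}{Ln_{\lambda ,q}}
\newcommand{\proj}[1]{|#1\rangle \langle #1|}
\newcommand{\eop}{\hfill \hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{On what remains of strong subadditivity for quantum Tsallis entropies and hypoentropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The Tsallis entropies and hypoentropies $\Hq$ lose their main inequality when probability distributions are replaced by density matrices: for $q\geq 1$, only the von Neumann entropy is strongly subadditive. We prove three substitutes in finite dimensions. They hold at every level $0<\lambda \leq \infty$, where $\lambda =\infty$ gives the Tsallis entropy. First, $\Hq(ABC)\leq \Hq(AB)+\Hq(BC)$ for all states and all $q\geq 1$. This extends Audenaert's subadditivity theorem to overlapping subsystems, and except for the von Neumann entropy no positive multiple of $\Hq(B)$ can be added on the left. Second, $\Hq$ is firmly subadditive for $1\leq q\leq 2$, that is, its quantum discord is nonnegative. This answers the case $1<q<2$ of a question asked by Coles in 2011; the case $q\geq 3$ is not settled here. Third, for $q>0$, the strong subadditivity holds for all fully separable states if and only if $1\leq q\leq 2$. The main tool is a data processing inequality, in directions of low rank, for the quantum form of Ferreri's hypodivergence.

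\vspace{3mm}

\section{Preliminaries}

The letters $A$, $B$, $C$ and $R$ stand for quantum systems, whose Hilbert spaces $\mathcal{H}_{A},\mathcal{H}_{B},\ldots$ are always finite-dimensional. A state is a positive semidefinite matrix of trace one, and it is pure if it has rank one. The marginals of $\rho _{ABC}$ are written $\rho _{AB}=\Tr_{C}\rho _{ABC}$ and so on. A state is \emph{fully separable} if it is a convex combination of tensor products of states of the single systems. A measurement on $A$ is a finite family of matrices $E_{j}\geq 0$ with sum $I$. For a state $\rho _{AB}$, it determines probabilities $p_{j}$ and conditional states $\rho _{B|j}$ by
\begin{equation*}
p_{j}\,\rho _{B|j}\equiv \Tr_{A}\left[ (E_{j}\otimes I)\rho _{AB}\right] ,
\end{equation*}
where outcomes with $p_{j}=0$ are omitted. The positive part of a Hermitian matrix $X$ is $X_{+}$, and $\|\cdot \|_{1}$ is the trace norm. An entropy of $\rho _{AB}$ is abbreviated to that of $AB$.

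In 1973 Lieb and Ruskai \cite{LR} proved that the von Neumann entropy $S(\rho )\equiv -\Tr\rho \log \rho$ is strongly subadditive:
\begin{equation}
S(ABC)+S(B)\leq S(AB)+S(BC).  \label{SSA}
\end{equation}
A basic question about any generalized entropy is how much of (\ref{SSA}) it retains. The Tsallis entropy \cite{Tsa} is
\begin{equation}
T_{q}(\rho )\equiv \frac{1-\Tr\rho ^{q}}{q-1}\qquad (q>0,\ q\neq 1).
\end{equation}
For probability distributions it is strongly subadditive when $q\geq 1$ \cite{Fur}. Furuichi, Mitroi-Symeonidis and Symeonidis \cite{FMS} combined it with the hypoentropy of Ferreri \cite{Fer}. Their Tsallis hypoentropy at the level $\lambda >0$ is $\sum_{i}\Lq(p_{i})$, where
\begin{equation}
\Lq(x)\equiv \frac{(1+\lambda x)^{q}-(1+\lambda )^{q}x+x-1}{\lambda ^{q}(1-q)}\qquad (0\leq x\leq 1).  \label{Ln}
\end{equation}
They proved its strong subadditivity for $1\leq q\leq 2$, again for probability distributions.\footnote{Eq.(\ref{Ln}) corresponds to the normalization $h(\lambda ,q)=\lambda ^{1-q}$ of \cite{FMS}. Another choice of $h$ multiplies the hypoentropy by a positive constant, which does not affect our theorems.} We write $\Hq(\rho )$ for $\Tr\Lq(\rho )$, and we include $T_{q}$ as the level $\lambda =\infty$.

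Much less is known for quantum states. The subadditivity $T_{q}(AB)\leq T_{q}(A)+T_{q}(B)$ for $q>1$ was conjectured by Raggio \cite{Rag} and proved in 2007 by Audenaert \cite{Aud}; see \cite{CW} for extensions to general matrices. Petz and Virosztek \cite{PV} showed that the strong subadditivity of $T_{q}$ fails for every $q\neq 1$. They recovered it for $1\leq q\leq 2$ under a commutation assumption together with an assumption on the eigenvalues. For $q=2$, several substitutes are known \cite{AHK,BCM}, and Morelli and Huber \cite{MH} have recently determined all linear inequalities for three systems. These results use the fact that $T_{2}$ is quadratic in the state.

An intermediate property was introduced by Coles \cite{Col}. He calls an entropy $H$ \emph{firmly subadditive} if
\begin{equation}
H(AB)\leq H(A)+\sum_{j}p_{j}H(\rho _{B|j})  \label{FSA}
\end{equation}
for every state $\rho _{AB}$ and every measurement on $A$. The difference of the two sides is the quantum discord associated with $H$. The von Neumann entropy has this property. Coles proved it for $T_{2}$, found numerical counter-examples for $T_{q}$ with $q$ between $2$ and $3$, and left the ranges $1<q<2$ and $q\geq 3$ open.

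We prove the following results for every $0<\lambda \leq \infty$.

\begin{itemize}
\item[(1)] $\Hq$ is firmly subadditive for $1\leq q\leq 2$ (Theorem \ref{the_firm}).

\item[(2)] $\Hq(ABC)\leq \Hq(AB)+\Hq(BC)$ for all states and all $q\geq 1$ (Theorem \ref{the_overlap}).

\item[(3)] For $q>0$, $\Hq$ is strongly subadditive on all fully separable states if and only if $1\leq q\leq 2$ (Theorem \ref{the_sep}).
\end{itemize}

To our knowledge, all three are new already for the Tsallis entropy, apart from the indices $q=1$ and $q=2$. The hypoentropies are essential to the proofs even in that case. For $1<q<2$ we first treat Ferreri's hypoentropy at every finite level, and then integrate over the level.

Two standard facts are used repeatedly. If $\phi$ is concave, then so is $\rho \mapsto \Tr\phi (\rho )$. The two marginals of a pure bipartite state have the same nonzero eigenvalues.

\section{Quantum hypoentropy and hypodivergence}

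In this section $0<\lambda <\infty$, and we put $a\equiv 1/\lambda$. Ferreri's quantities have the following matrix versions.

\begin{Def}
For states $\rho$ and $\sigma$, the \emph{quantum hypoentropy} and the \emph{quantum hypodivergence} are
\begin{eqnarray}
F_{\lambda }(\rho ) &\equiv &\frac{1}{\lambda }\left\{ (1+\lambda )\log (1+\lambda )-\Tr(I+\lambda \rho )\log (I+\lambda \rho )\right\} , \\
K_{\lambda }(\rho ||\sigma ) &\equiv &\Tr(\rho +aI)\left\{ \log (\rho +aI)-\log (\sigma +aI)\right\} .
\end{eqnarray}
\end{Def}

The hypoentropy depends only on the nonzero eigenvalues and vanishes on pure states. For a $d\times d$ state we have
\begin{equation}
F_{\lambda }(\rho )=-\Tr(\rho +aI)\log (\rho +aI)+(1+a)\log (1+a)+(d-1)a\log a.  \label{shift}
\end{equation}
Its second derivatives are therefore described by the Bogoliubov-Kubo-Mori form. For a positive definite $W$ and a Hermitian $X$, this is
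\begin{equation}
g_{W}(X)\equiv \left. \frac{d^{2}}{ds^{2}}\Tr(W+sX)\log (W+sX)\right| _{s=0}=\int_{0}^{\infty }\Tr\left[ \left( X(W+bI)^{-1}\right) ^{2}\right] db.  \label{BKM}
\end{equation}
The next formula is due to Frenkel \cite{Fre}; see also \cite{HT}. We include a proof for completeness.

\begin{Lem}[\cite{Fre}]
\label{lem_frenkel} For a positive definite $W$ and a Hermitian $X$, we have
\begin{equation}
g_{W}(X)=2\int_{0}^{\infty }\left\{ \Tr(X-tW)_{+}+\Tr(-X-tW)_{+}\right\} dt.
\end{equation}
\end{Lem}

\textit{Proof:} Let $\kappa _{i}(b)$ be the eigenvalues of $(W+bI)^{-1/2}X(W+bI)^{-1/2}$, so that the integrand in (\ref{BKM}) equals $\sum_{i}\kappa _{i}(b)^{2}$. For $t>0$, let $n(t,b)$ be the number of indices with $\kappa _{i}(b)>t$. By Sylvester's law of inertia, $n(t,b)$ is the number of positive eigenvalues of $X-t(W+bI)$. This is the number of eigenvalues of $X-tW$ which exceed $tb$. Hence
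\begin{equation*}
\int_{0}^{\infty }\sum_{i}\left( \kappa _{i}(b)_{+}\right) ^{2}db=\int_{0}^{\infty }\!\!\int_{0}^{\infty }2t\,n(t,b)\,db\,dt=2\int_{0}^{\infty }\Tr(X-tW)_{+}\,dt.
\end{equation*}
The negative eigenvalues are treated by replacing $X$ with $-X$. \eop

A positive trace-preserving map $\Phi$ need not send the added term $aI$ to $aI$. For this reason the data processing inequality of the relative entropy does not pass to the hypodivergence. The following lemma shows that the loss is controlled by the inertia of the direction $X$ alone. In particular, there is no loss for $k=1$.

\begin{Lem}
\label{lem_key} Let $\Phi$ be a positive trace-preserving linear map between matrix algebras, and let $\rho \geq 0$. If a Hermitian matrix $X$ has at most $k$ positive and at most $k$ negative eigenvalues $(k\geq 1)$, then
\begin{equation}
g_{\Phi (\rho )+kaI}\left( \Phi (X)\right) \leq g_{\rho +aI}(X).
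\end{equation}
\end{Lem}

\textit{Proof:} Fix $t>0$ and a sign, and put $Y\equiv \pm X-t\rho$ and $b\equiv ta$. We claim that
\begin{equation}
\Tr\left( \Phi (Y)-kbI\right) _{+}\leq \left( \Tr\left[ \Phi (Y)_{+}\right] -kb\right) _{+}\leq \left( \Tr Y_{+}-kb\right) _{+}\leq \Tr(Y-bI)_{+}.  \label{three}
\end{equation}
The first inequality is the scalar inequality $\sum_{i}(y_{i}-c)_{+}\leq \left( \sum_{i}(y_{i})_{+}-c\right) _{+}$ for $c\geq 0$, applied to the eigenvalues of $\Phi (Y)$.

For the second one, the positivity of $\Phi$ gives $\Phi (Y)\leq \Phi (Y_{+})$ and $\Phi (Y_{+})\geq 0$. Thus $\Tr\left[ \Phi (Y)_{+}\right] \leq \Tr\Phi (Y_{+})=\Tr Y_{+}$.

For the third one, we note that $Y\leq \pm X$, so that $Y$ has at most $k$ positive eigenvalues. Subtracting $b$ from each of them lowers their sum by at most $kb$.

The two ends of (\ref{three}) are $\Tr\left( \pm \Phi (X)-t(\Phi (\rho )+kaI)\right) _{+}$ and $\Tr\left( \pm X-t(\rho +aI)\right) _{+}$. We add the two signs, integrate over $t$ and apply Lemma \ref{lem_frenkel}. \eop

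\begin{Prop}
\label{prop_dpi} Let $\Phi$ be positive and trace-preserving. If $\rho$ and $\sigma$ are states such that $\rho -\sigma$ has at most $k$ positive and at most $k$ negative eigenvalues, then
\begin{equation}
K_{\lambda /k}\left( \Phi (\rho )||\Phi (\sigma )\right) \leq K_{\lambda }(\rho ||\sigma ).
\end{equation}
\end{Prop}

\textit{Proof:} With $X\equiv \rho -\sigma$, Taylor's formula gives
\begin{equation*}
K_{\lambda }(\rho ||\sigma )=\int_{0}^{1}(1-s)\,g_{\sigma +sX+aI}(X)\,ds.
\end{equation*}
We apply Lemma \ref{lem_key} under the integral. \eop

\begin{Rem}
The level $\lambda /k$ cannot be raised. Take two different qubit states $\rho _{0}$ and $\sigma _{0}$, put $\rho =\rho _{0}\otimes I_{k}/k$ and $\sigma =\sigma _{0}\otimes I_{k}/k$, and let $\Phi$ be the partial trace over the second factor. Then equality holds, while $K_{\mu }(\rho _{0}||\sigma _{0})$ is strictly increasing in $\mu$ by (\ref{BKM}).
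\end{Rem}

The difference of two pure states has at most one positive and one negative eigenvalue. Coles \cite{Col} used this fact for $T_{2}$, whose Holevo quantity is a sum over pairs of states. We avoid the need for such a sum by merging the states of an ensemble two at a time, as is done in pipage rounding \cite{AS}. This is possible because the matrix $\rho$ in Lemma \ref{lem_key} may have any rank.

\begin{Prop}
\label{prop_ens} Let $\Phi$ be positive and trace-preserving, and let $\rho =\sum_{j=1}^{m}p_{j}\psi _{j}$ be a convex combination of pure states, not necessarily orthogonal. Then
\begin{equation}
F_{\lambda }\left( \Phi (\rho )\right) \leq F_{\lambda }(\rho )+\sum_{j=1}^{m}p_{j}F_{\lambda }\left( \Phi (\psi _{j})\right) .
\end{equation}
\end{Prop}

\textit{Proof:} We set $\Delta (\sigma )\equiv F_{\lambda }(\Phi (\sigma ))-F_{\lambda }(\sigma )$. Since $F_{\lambda }(\psi _{j})=0$, we have to show that $\Delta (\rho )\leq \sum_{j}p_{j}\Delta (\psi _{j})$. We use induction on $m$, the case $m=1$ being an identity.

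Let $m\geq 2$; we may assume that all $p_{j}$ are positive. Put $X\equiv \psi _{1}-\psi _{2}$. Since $-\psi _{2}\leq X\leq \psi _{1}$, Lemma \ref{lem_key} applies to $X$ with $k=1$. For $-p_{1}\leq s\leq p_{2}$, the matrix $\rho _{s}\equiv \rho +sX$ is a state, and (\ref{shift}) gives
\begin{equation*}
\frac{d^{2}}{ds^{2}}\Delta (\rho _{s})=g_{\rho _{s}+aI}(X)-g_{\Phi (\rho _{s})+aI}\left( \Phi (X)\right) \geq 0.
\end{equation*}
Thus $\Delta$ is convex on this segment, whose end points are
\begin{equation*}
\rho ^{(i)}\equiv (p_{1}+p_{2})\psi _{i}+\sum_{j\geq 3}p_{j}\psi _{j}\qquad (i=1,2).
\end{equation*}
Each of them is a convex combination of $m-1$ pure states. By the convexity and the induction hypothesis,
\begin{equation*}
\Delta (\rho )\leq \frac{p_{1}}{p_{1}+p_{2}}\Delta (\rho ^{(1)})+\frac{p_{2}}{p_{1}+p_{2}}\Delta (\rho ^{(2)})\leq \sum_{j=1}^{m}p_{j}\Delta (\psi _{j}).
\end{equation*}
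\eop

\section{Quantum Tsallis hypoentropy and the firm subadditivity}

We now pass to a general index $q$, and we allow the level $\lambda =\infty$, with $1/\infty =0$.

\begin{Def}
For $q>0$ and $0<\lambda \leq \infty$, the \emph{quantum Tsallis hypoentropy} of a state $\rho$ is
\begin{equation}
\Hq(\rho )\equiv \Tr\Lq(\rho ),
\end{equation}
where $\Lq$ is given by (\ref{Ln}), and by its limits when $q=1$ or $\lambda =\infty$.
\end{Def}

Then $H_{\lambda ,1}=F_{\lambda }$, $H_{\infty ,q}=T_{q}$ and $H_{\infty ,1}=S$. In all cases $\Lq$ is continuous on $[0,1]$, and
\begin{equation}
\Lq(0)=\Lq(1)=0,\qquad -\Lq^{\prime \prime }(x)=w_{\lambda ,q}(x)\equiv q\left( x+\frac{1}{\lambda }\right) ^{q-2}.  \label{second}
\end{equation}
Hence $\Hq$ is concave, depends only on the nonzero eigenvalues, and vanishes on pure states. The conditions (\ref{second}) determine $\Lq$, so that
\begin{equation}
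\Lq(x)=\int_{0}^{1}\left( \min \{x,y\}-xy\right) w_{\lambda ,q}(y)\,dy.  \label{green}
\end{equation}

For $1\leq q\leq 2$, linear inequalities can be reduced to Ferreri's case. Similar integrals of shifted entropy functions occur in the theory of matrix entropies \cite{HZ}.

\begin{Lem}
\label{lem_mix} Let $\rho _{1},\cdots ,\rho _{n}$ be states and $c_{1},\cdots ,c_{n}$ real numbers. Assume that $\sum_{i}c_{i}F_{\mu }(\rho _{i})\geq 0$ for all $0<\mu <\infty$. Then $\sum_{i}c_{i}\Hq(\rho _{i})\geq 0$ for $1\leq q\leq 2$ and $0<\lambda \leq \infty$.
\end{Lem}

\textit{Proof:} For $1<q<2$ and $z>0$, we have
\begin{equation*}
z^{q-2}=\frac{\sin \pi (q-1)}{\pi }\int_{0}^{\infty }\frac{u^{q-2}}{z+u}\,du.
\end{equation*}
We take $z=y+1/\lambda$ and insert this into (\ref{green}). The kernel is nonnegative, so the integrals may be interchanged, and we obtain
\begin{equation}
\Hq(\rho )=\frac{q\sin \pi (q-1)}{\pi }\int_{0}^{\infty }F_{\mu (u)}(\rho )\,u^{q-2}du,\qquad \frac{1}{\mu (u)}\equiv \frac{1}{\lambda }+u.
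\end{equation}
This proves the lemma for $1<q<2$. The remaining cases follow from $H_{\infty ,1}=\lim_{\mu \rightarrow \infty }F_{\mu }$ and $H_{\lambda ,2}=\lim_{\mu \rightarrow 0}2F_{\mu }/\mu$, which are also consequences of (\ref{green}). \eop

\begin{The}
\label{the_firm} Let $1\leq q\leq 2$ and $0<\lambda \leq \infty$.

\begin{itemize}
\item[(i)] If $\Phi$ is positive and trace-preserving and $\rho =\sum_{j}p_{j}\psi _{j}$ is a convex combination of pure states, then
\begin{equation}
\Hq\left( \Phi (\rho )\right) -\sum_{j}p_{j}\Hq\left( \Phi (\psi _{j})\right) \leq \Hq(\rho ).  \label{holevo}
\end{equation}

\item[(ii)] $\Hq$ is firmly subadditive: for every state $\rho _{AB}$ and every measurement on $A$,
\begin{equation}
\Hq(AB)\leq \Hq(A)+\sum_{j}p_{j}\Hq(\rho _{B|j}).  \label{firm}
\end{equation}
\end{itemize}
\end{The}

\textit{Proof:} Part (i) follows from Proposition \ref{prop_ens} and Lemma \ref{lem_mix}.

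We deduce (ii) as in \cite[Theorem 2]{Col}. By the concavity, splitting each $E_{j}$ into matrices of rank one does not increase the right hand side of (\ref{firm}). So we may assume that all $E_{j}$ have rank one. Let $\rho _{ABR}$ be a purification of $\rho _{AB}$. The conditional states $\psi _{j}\equiv \rho _{BR|j}$ are then pure, and $\sum_{j}p_{j}\psi _{j}=\rho _{BR}$. With $\Phi =\Tr_{B}$, the inequality (\ref{holevo}) reads
\begin{equation*}
\Hq(R)-\sum_{j}p_{j}\Hq(\rho _{R|j})\leq \Hq(BR).
\end{equation*}
This is (\ref{firm}), because $\Hq(R)=\Hq(AB)$, $\Hq(BR)=\Hq(A)$ and $\Hq(\rho _{R|j})=\Hq(\rho _{B|j})$. \eop

One consequence is a computable lower bound for the entanglement of formation built from $\Hq$,
\begin{equation*}
E_{\lambda ,q}(\rho _{AB})\equiv \inf \Big\{ \sum_{j}p_{j}\Hq(\Tr_{B}\psi _{j}):\ \rho _{AB}=\sum_{j}p_{j}\psi _{j},\ p_{j}\geq 0,\ \psi _{j}\ \mathrm{pure}\Big\} .
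\end{equation*}
For $\lambda =\infty$ this is the Tsallis entanglement studied in \cite{Kim}.

\begin{Cor}
\label{cor_ent} For $1\leq q\leq 2$ and $0<\lambda \leq \infty$, every state $\rho _{AB}$ satisfies
\begin{equation}
E_{\lambda ,q}(\rho _{AB})\geq \max \left\{ \Hq(A),\Hq(B)\right\} -\Hq(AB).
\end{equation}
\end{Cor}

\textit{Proof:} We apply (\ref{holevo}) to each of the two partial traces. \eop

\begin{Rem}
For the von Neumann entropy, Corollary \ref{cor_ent} is the known bound by the coherent information (see \cite{CL}). For $q=2$ it follows from the bound of Mintert and Buchleitner \cite{MB}.
\end{Rem}

The interval $1\leq q\leq 2$ in Theorem \ref{the_firm} cannot be prolonged to the right. The next proposition confirms the numerical observation of \cite{Col}, and it does so at every level.

\begin{Prop}
\label{prop_fail} For $2<q<3$ and $0<\lambda \leq \infty$, the inequality (\ref{firm}) fails for some state of two qubits.
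\end{Prop}

\textit{Proof:} Let $|+\rangle ,|-\rangle$ be an orthonormal basis of a qubit $A$, and measure $A$ in this basis. For small $\delta >0$, consider the unit vector
\begin{equation*}
\frac{1}{\sqrt{2}}\sum_{\pm }|\pm \rangle _{A}\otimes \left( \sqrt{\tfrac{1}{2}\pm \delta }\,|00\rangle +\sqrt{\tfrac{1}{2}\mp \delta }\,|11\rangle \right) _{BR}.
\end{equation*}
The nonzero eigenvalues of $\rho _{AB}$ are $\frac{1}{2},\frac{1}{2}$. Those of both conditional states of $B$ are $\frac{1}{2}\pm \delta$, and those of $\rho _{A}$ are $\frac{1}{2}\pm \sqrt{\frac{1}{4}-\delta ^{2}}$. By (\ref{second}), the right hand side of (\ref{firm}) minus the left hand side equals
\begin{equation*}
\left\{ \int_{0}^{1}w_{\lambda ,q}(y)\,dy-w_{\lambda ,q}\left( \tfrac{1}{2}\right) \right\} \delta ^{2}+o(\delta ^{2}).
\end{equation*}
The coefficient is negative, since $w_{\lambda ,q}$ is strictly concave for $2<q<3$. \eop

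\section{The subadditivity for overlapping subsystems}

When $B$ is nontrivial, the matrices $\rho _{AB}\otimes I$ and $I\otimes \rho _{BC}$ need not commute. Thus one cannot pass to a common eigenbasis, as one does for disjoint subsystems in \cite{Aud}. For $1\leq q\leq 2$ we shall use the firm subadditivity instead, together with the following lemma.

\begin{Lem}
\label{lem_meas} Let $q>0$ and $0<\lambda \leq \infty$. If the systems $A$ and $B$ of a state $\rho _{ABC}$ are measured in orthonormal bases, with outcomes $x$ and $y$, then
\begin{equation}
\sum_{x,y}p_{xy}\Hq(\rho _{C|xy})\leq \Hq(BC).
\end{equation}
\end{Lem}

\textit{Proof:} Fix $x$ and purify $\rho _{BC|x}$ by a system $R$. After the measurement of $B$, the conditional states of $CR$ are pure. By the concavity,
\begin{equation*}
\sum_{y}p_{y|x}\Hq(\rho _{C|xy})=\sum_{y}p_{y|x}\Hq(\rho _{R|xy})\leq \Hq(\rho _{R|x})=\Hq(\rho _{BC|x}).
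\end{equation*}
We average over $x$ and use the concavity once more. \eop

For $q>2$ we need another argument, in view of Proposition \ref{prop_fail}. Let $e_{1}(\rho )\geq e_{2}(\rho )\geq \cdots$ be the eigenvalues of a state $\rho$, continued by zeros.

\begin{Lem}
\label{lem_kyfan} For every state $\rho _{ABC}$ and every $k\geq 1$, we have
\begin{equation}
e_{1}(\rho _{AB})+\sum_{i=1}^{k}e_{i}(\rho _{BC})\leq 1+\sum_{i=1}^{k}e_{i}(\rho _{ABC}).  \label{kyfan}
\end{equation}
\end{Lem}

\textit{Proof:} We may assume that $k$ is at most the dimension of $BC$, since the left hand side does not grow beyond that value. Let $u$ be a unit eigenvector of $\rho _{AB}$ for its largest eigenvalue. Let $v_{1},\cdots ,v_{k}$ be orthonormal eigenvectors of $\rho _{BC}$ for its $k$ largest eigenvalues. We define isometries into the space of $ABC$ by
\begin{equation*}
U\xi \equiv u\otimes \xi \quad (\xi \in \mathcal{H}_{C}),\qquad V_{i}\eta \equiv \eta \otimes v_{i}\quad (\eta \in \mathcal{H}_{A}).
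\end{equation*}
The row $V\equiv (V_{1},\cdots ,V_{k})$ is also an isometry. With the projections $P\equiv UU^{\ast }$ and $Q\equiv VV^{\ast }$, the left hand side of (\ref{kyfan}) is $\Tr\rho _{ABC}(P+Q)$.

Put $Z\equiv (P+Q-I)_{+}$, so that $0\leq Z\leq I$. The matrix $P+Q=(U,V)(U,V)^{\ast }$ has the same nonzero eigenvalues as
\begin{equation*}
(U,V)^{\ast }(U,V)=\begin{pmatrix} I & U^{\ast }V \\ V^{\ast }U & I \end{pmatrix}.
\end{equation*}
The eigenvalues of the latter which exceed $1$ are the numbers $1+s$, where $s$ runs over the nonzero singular values of $U^{\ast }V$. Hence
\begin{equation*}
\Tr Z=\|U^{\ast }V\|_{1}\leq \sum_{i=1}^{k}\|U^{\ast }V_{i}\|_{1}.
\end{equation*}
In orthonormal bases of $A$, $B$ and $C$, indexed by $x$, $y$ and $z$, we have
\begin{equation*}
(U^{\ast }V_{i})_{zx}=\sum_{y}(v_{i})_{yz}\,\overline{u_{xy}}.
\end{equation*}
Thus $U^{\ast }V_{i}$ is a product of two matrices of Hilbert-Schmidt norm one, and $\|U^{\ast }V_{i}\|_{1}\leq 1$. It follows that $\Tr Z\leq k$. Ky Fan's maximum principle now gives
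\begin{equation*}
\Tr\rho _{ABC}(P+Q)\leq 1+\Tr\rho _{ABC}Z\leq 1+\sum_{i=1}^{k}e_{i}(\rho _{ABC}).
\end{equation*}
\eop

\begin{The}
\label{the_overlap} For $q\geq 1$ and $0<\lambda \leq \infty$, every state $\rho _{ABC}$ satisfies
\begin{equation}
\Hq(ABC)\leq \Hq(AB)+\Hq(BC).  \label{overlap}
\end{equation}
\end{The}

\textit{Proof:} We consider two cases.

(1) Let $1\leq q\leq 2$. We apply Theorem \ref{the_firm} (ii) to the two systems $AB$ and $C$, measuring $AB$ in a product basis. Together with Lemma \ref{lem_meas}, this gives
\begin{equation*}
\Hq(ABC)\leq \Hq(AB)+\sum_{x,y}p_{xy}\Hq(\rho _{C|xy})\leq \Hq(AB)+\Hq(BC).
\end{equation*}

(2) Let $q>2$. We set $f(x)\equiv \Lq^{\prime }(0)\,x-\Lq(x)$. Then $f(0)=f^{\prime }(0)=0$, the function $f^{\prime \prime }=w_{\lambda ,q}$ is nonnegative and increasing, and
\begin{equation*}
\Hq(\rho )=f(1)-\sum_{i}f(e_{i}(\rho )).
\end{equation*}
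Let $\alpha _{i}$, $\beta _{i}$ and $\gamma _{i}$ be the ordered eigenvalues of $\rho _{AB}$, $\rho _{BC}$ and $\rho _{ABC}$. The inequality (\ref{overlap}) is symmetric in $A$ and $C$, so we may assume that $\beta _{1}\leq \alpha _{1}$. Put $\varepsilon \equiv 1-\alpha _{1}$. By Lemma \ref{lem_kyfan}, we have $\sum_{i\leq k}(\beta _{i}-\gamma _{i})\leq \varepsilon$ for all $k$. The convexity of $f$ and a summation by parts yield
\begin{eqnarray*}
\Hq(ABC)-\Hq(BC) &=&\sum_{i}\left\{ f(\beta _{i})-f(\gamma _{i})\right\} \ \leq \ \sum_{i}f^{\prime }(\beta _{i})(\beta _{i}-\gamma _{i}) \\
&=&\sum_{k}\left\{ f^{\prime }(\beta _{k})-f^{\prime }(\beta _{k+1})\right\} \sum_{i\leq k}(\beta _{i}-\gamma _{i}) \\
&\leq &\varepsilon f^{\prime }(\beta _{1})\ \leq \ \varepsilon f^{\prime }(1-\varepsilon ).
\end{eqnarray*}
On the other hand, $\sum_{i\geq 2}f(\alpha _{i})\leq f(\varepsilon )$, because $f$ is convex and $f(0)=0$. Therefore
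\begin{equation*}
\Hq(AB)\geq f(1)-f(1-\varepsilon )-f(\varepsilon )=\int_{0}^{\varepsilon }\left\{ f^{\prime }(1-\varepsilon +t)-f^{\prime }(t)\right\} dt.
\end{equation*}
Since $f^{\prime \prime }$ is increasing, the integrand is at least its value $f^{\prime }(1-\varepsilon )$ at $t=0$. Hence $\Hq(AB)\geq \varepsilon f^{\prime }(1-\varepsilon )$, and (\ref{overlap}) follows. \eop

\begin{Cor}
Let $q\geq 1$ and $0<\lambda \leq \infty$. Every state $\rho _{ABC}$ satisfies
\begin{equation}
\max \left\{ \Hq(A),\Hq(B),\Hq(C)\right\} \leq \Hq(AB)+\Hq(BC).
\end{equation}
For a state of any number of systems and arbitrary sets $J_{1},\cdots ,J_{m}$ of these systems, we have
\begin{equation}
\Hq(J_{1}\cup \cdots \cup J_{m})\leq \sum_{i=1}^{m}\Hq(J_{i}).
\end{equation}
\end{Cor}

\textit{Proof:} Let $R$ purify $ABC$. By Theorem \ref{the_overlap},
\begin{eqnarray*}
\Hq(B)=\Hq(ACR) &\leq &\Hq(CR)+\Hq(AR), \\
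\Hq(A)=\Hq(BCR) &\leq &\Hq(CR)+\Hq(BC).
\end{eqnarray*}
Here $\Hq(CR)=\Hq(AB)$ and $\Hq(AR)=\Hq(BC)$. The bound for $C$ follows by symmetry. The second assertion follows from (\ref{overlap}) by induction on $m$. \eop

\begin{Rem}
For $\lambda =\infty$, Theorem \ref{the_overlap} is the trace inequality
\begin{equation*}
\Tr\rho _{AB}^{q}+\Tr\rho _{BC}^{q}\leq 1+\Tr\rho _{ABC}^{q}\qquad (q\geq 1).
\end{equation*}
When $B$ is one-dimensional, we recover the subadditivity proved in \cite{Aud}. The case $q=2$ follows from the results of \cite{MH}. For $0<q<1$, the entropy $T_{q}$ is not subadditive even on product states, so that $q\geq 1$ is the exact range of (\ref{overlap}) for the Tsallis entropy.
\end{Rem}

The inequality (\ref{overlap}) is the strong subadditivity without the term $\Hq(B)$. States of the type used in \cite[Example 2]{PV} show that no fraction of this term can be restored.

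\begin{Prop}
\label{prop_sharp} Let $q\geq 1$, $0<\lambda \leq \infty$ and $(\lambda ,q)\neq (\infty ,1)$. For every $c>0$ there is a state such that
\begin{equation*}
\Hq(ABC)+c\,\Hq(B)>\Hq(AB)+\Hq(BC).
\end{equation*}
\end{Prop}

\textit{Proof:} By (\ref{green}), the value $d\,\Lq(1/d)$ of $\Hq$ on the state $I_{d}/d$ tends to $L\equiv \int_{0}^{1}(1-y)w_{\lambda ,q}(y)\,dy$ as $d\rightarrow \infty$. Under our assumptions, $0<L<\infty$. Let $\rho _{AB}$ be a maximally entangled pure state of two $d$-dimensional systems, and put $\rho _{ABC}=\rho _{AB}\otimes I_{d}/d$. Then $\Hq(AB)=0$, while $\Hq(B)$, $\Hq(BC)$ and $\Hq(ABC)$ all tend to $L$. \eop

\section{The strong subadditivity for separable states}

The counter-examples in Proposition \ref{prop_sharp} and in \cite{PV} are entangled. We now determine the indices for which this is unavoidable. The main observation is that, for a fully separable state, the four hypoentropies in question are von Neumann entropies of another state, up to a common affine transformation. We describe the spectrum of a mixture by its Gram matrix, as in \cite{JS}.

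\begin{Lem}
\label{lem_gram} Let $\rho _{ABC}$ be fully separable and $0<\lambda <\infty$. There are a state $\tilde{\rho}_{ABC}$, in which the dimension of $B$ may be different, and constants $\tau >0$ and $\kappa$ such that
\begin{equation}
F_{\lambda }(\rho _{J})=\tau \,S(\tilde{\rho}_{J})+\kappa \qquad \mathrm{for}\ J=B,\ AB,\ BC,\ ABC.
\end{equation}
\end{Lem}

\textit{Proof:} We write
\begin{equation*}
\rho _{ABC}=\sum_{k=1}^{N}\proj{u_{k}}\otimes \proj{v_{k}}\otimes \proj{z_{k}},
\end{equation*}
where $u_{k}$ and $z_{k}$ are unit vectors and the probabilities are absorbed into the vectors $v_{k}$. Let $G$, $M$ and $G^{\prime }$ be the $N\times N$ Gram matrices of the families $(u_{k})$, $(v_{k})$ and $(z_{k})$.

For any vectors $\xi _{k}$, the matrix $\sum_{k}\proj{\xi _{k}}$ has the same nonzero eigenvalues as their Gram matrix. Hence $\rho _{J}$ has the same nonzero eigenvalues as the $N\times N$ state $M_{J}$, where
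\begin{equation*}
M_{B}\equiv M,\quad M_{AB}\equiv G\circ M,\quad M_{BC}\equiv M\circ G^{\prime },\quad M_{ABC}\equiv G\circ M\circ G^{\prime }
\end{equation*}
and $\circ$ is the entrywise product.

Put $a\equiv 1/\lambda$ and $\tau \equiv 1+Na$. We choose vectors $\tilde{v}_{k}\in \mathbb{C}^{N}$ with the Gram matrix $(M+aI)/\tau$, and define the state
\begin{equation*}
\tilde{\rho}_{ABC}\equiv \sum_{k=1}^{N}\proj{u_{k}}\otimes \proj{\tilde{v}_{k}}\otimes \proj{z_{k}}.
\end{equation*}
The diagonal entries of $G$ and $G^{\prime }$ equal one, so $G\circ I=I\circ G^{\prime }=I$. Therefore $\tilde{\rho}_{J}$ has the same nonzero eigenvalues as $(M_{J}+aI)/\tau$, for each of the four sets $J$. This gives
\begin{equation*}
\tau \,S(\tilde{\rho}_{J})=-\Tr(M_{J}+aI)\log (M_{J}+aI)+\tau \log \tau .
\end{equation*}
By (\ref{shift}) with $d=N$, the right hand side differs from $F_{\lambda }(M_{J})=F_{\lambda }(\rho _{J})$ by a constant which depends only on $a$ and $N$. \eop

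\begin{The}
\label{the_sep} Let $q>0$ and $0<\lambda \leq \infty$. The strong subadditivity
\begin{equation}
\Hq(ABC)+\Hq(B)\leq \Hq(AB)+\Hq(BC)  \label{SSAq}
\end{equation}
holds for all fully separable states $\rho _{ABC}$ if and only if $1\leq q\leq 2$.
\end{The}

\textit{Proof:} Let $\rho _{ABC}$ be fully separable. By Lemma \ref{lem_gram} and the inequality (\ref{SSA}) for $\tilde{\rho}_{ABC}$, the hypoentropy $F_{\mu }$ satisfies (\ref{SSAq}) for every $0<\mu <\infty$. Lemma \ref{lem_mix} then gives (\ref{SSAq}) for $1\leq q\leq 2$.

For the converse, let $A$ and $C$ be qubits, and let $B$ have an orthonormal basis $|x,z\rangle$ with $x,z\in \{-1,1\}$. For a real number $c$ and small $\varepsilon >0$, we set
\begin{equation*}
r_{xz}\equiv \frac{1}{4}+\varepsilon (x+z)+c\varepsilon ^{2}xz,\qquad |v_{kl}\rangle \equiv \sum_{x,z}x^{k}z^{l}\sqrt{r_{xz}}\,|x,z\rangle \quad (k,l\in \{0,1\}).
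\end{equation*}
We consider the fully separable state
\begin{equation*}
\rho _{ABC}\equiv \frac{1}{4}\sum_{k,l}\proj{k}\otimes \proj{v_{kl}}\otimes \proj{l}.
\end{equation*}
Averaging $\proj{v_{kl}}$ over $l$ removes the entries between different values of $z$, and leaves two blocks of rank one with the traces $\frac{1}{2}\pm 2\varepsilon$. Averaging over $k$ does the same for $x$. Thus the nonzero eigenvalues are as follows:
\begin{equation*}
\begin{array}{ll}
\rho _{ABC}: & \frac{1}{4}\ \mbox{four times}, \\[1mm]
\rho _{AB}\ \mbox{and}\ \rho _{BC}: & \frac{1}{4}+\varepsilon \ \mbox{and}\ \frac{1}{4}-\varepsilon ,\ \mbox{each twice}, \\[1mm]
\rho _{B}: & \frac{1}{4}\pm 2\varepsilon +c\varepsilon ^{2},\ \mbox{and}\ \frac{1}{4}-c\varepsilon ^{2}\ \mbox{twice}.
\end{array}
\end{equation*}
Consider the sums of the first, second, third and fourth powers of their deviations from $\frac{1}{4}$. For $\rho _{AB}$ and $\rho _{BC}$ together, these sums are $0$, $8\varepsilon ^{2}$, $0$ and $8\varepsilon ^{4}$. For $\rho _{B}$, they are $0$, $8\varepsilon ^{2}+4c^{2}\varepsilon ^{4}$, $24c\varepsilon ^{4}$ and $32\varepsilon ^{4}+O(\varepsilon ^{6})$.

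Let $w$, $w^{\prime }$ and $w^{\prime \prime }$ be the values of $w_{\lambda ,q}$ and its derivatives at $\frac{1}{4}$. The Taylor expansion of $\Lq$ at this point gives
\begin{equation*}
\Hq(AB)+\Hq(BC)-\Hq(ABC)-\Hq(B)=\left( 2wc^{2}+4w^{\prime }c+w^{\prime \prime }\right) \varepsilon ^{4}+O(\varepsilon ^{5}).
\end{equation*}
For $c=-w^{\prime }/w$, the coefficient of $\varepsilon ^{4}$ is
\begin{equation}
w^{\prime \prime }-\frac{2(w^{\prime })^{2}}{w}=q(q-1)(2-q)\left( \frac{1}{4}+\frac{1}{\lambda }\right) ^{q-4}.  \label{LO}
\end{equation}
It is negative for $0<q<1$ and for $q>2$. In these cases (\ref{SSAq}) fails when $\varepsilon$ is small. \eop

\begin{Rem}
For $1\leq q\leq 2$, any violation of (\ref{SSAq}) certifies that the state is entangled. For $q>2$, the Tsallis entropy is strongly subadditive on probability distributions \cite{Fur}, but not on all fully separable states. The nonnegativity of the left hand side of (\ref{LO}) is the concavity condition on $1/w_{\lambda ,q}$, which is known from the work of Lata{\l}a and Oleszkiewicz \cite{LO} on the tensorization of entropies.
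\end{Rem}

\begin{Cor}
\label{cor_poly} Let $1\leq q\leq 2$ and $0<\lambda \leq \infty$. For a fully separable state of any number of systems, the set function $J\mapsto \Hq(J)$ is nondecreasing and submodular. Hence it satisfies all Shannon-type inequalities.
\end{Cor}

\textit{Proof:} Full separability is preserved when systems are grouped or discarded, so the submodularity follows from Theorem \ref{the_sep}. By the theorem of Nielsen and Kempe \cite{NK}, the spectrum of a separable bipartite state is majorized by the spectrum of each of its marginals. Since $\Lq$ is concave, this gives the monotonicity. \eop

\section{Concluding remarks}

We have examined how much of the strong subadditivity survives for the quantum Tsallis hypoentropies. The subadditivity for overlapping subsystems holds for all states when $q\geq 1$. The firm subadditivity holds for all states when $1\leq q\leq 2$, and fails when $2<q<3$. The strong subadditivity itself holds for all fully separable states exactly when $1\leq q\leq 2$. Thus the interval which appears in \cite{FMS} as a sufficient condition for probability distributions is, for separable states, also necessary at every level.

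The classical proof in \cite{FMS} rests on a chain rule in which the level is changed by conditioning. We did not use a chain rule. In its place we used the fact that a finite level adds a multiple of the identity to the state. This added term is harmless along the difference of two pure states (Lemma \ref{lem_key}), and it is left unchanged by the entrywise product with a Gram matrix of unit vectors (Lemma \ref{lem_gram}).

Some questions are left open. We have not decided whether $T_{q}$ is firmly subadditive for $q\geq 3$, which is the other part of Coles' question. Lemma \ref{lem_mix} is not available there, since $w_{\lambda ,q}$ is increasing. We also do not know whether the inequality
\begin{equation*}
2\Hq(ABC)\leq \Hq(AB)+\Hq(BC)+\Hq(AC)
\end{equation*}
holds for all states and all $q\geq 1$. It holds for the von Neumann entropy by (\ref{SSA}), for $q=2$ by \cite{MH}, and for fully separable states with $1\leq q\leq 2$ by Corollary \ref{cor_poly}.

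\end{document}
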